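\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tT}{\tilde\Theta}

\title{A short proof of the limit of generalized mutual information\\
under Csisz\'ar $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
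Generalized reference priors maximize, for large samples, an $f$-divergence
version of the mutual information between parameter and data. Their theory rests
on a limit theorem stated by Van Biesbroeck for log-concave likelihoods. We give
a short proof, whose main step is a dilation of the parameter about the maximum
of the likelihood. It needs neither the uniform curvature nor the sub-Gaussian
scores assumed originally. The printed statement allows $f$ to grow linearly and
is false in that generality, so we prove it with the required correction. For
convex $f$, we determine exactly when the uncorrected formula holds. The
optimality of the Jeffreys prior follows, in particular for $\alpha$-divergences.
\end{abstract}

\section{Introduction}

A Bayesian analysis needs a prior even when little is known about the parameter.
Bernardo \cite{Bernardo} proposed to choose the prior under which a large sample
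is most informative, as measured by mutual information. Clarke and Barron
\cite{CB90,CB94} found the asymptotic expansion of this quantity in regular
models and showed that it leads to the Jeffreys prior.

Other divergences can replace that of Kullback and Leibler in this program. For
power divergences, the asymptotics and the optimality of the Jeffreys prior were
studied by Ghosh, Mergel and Liu \cite{GML} and by Liu et al.\ \cite{Liu}. See
also \cite{YAV} for R\'enyi divergences on finite alphabets. Van Biesbroeck
\cite{VB} considered general $f$-divergences \cite{Csiszar} for which $f$ behaves
like a multiple of $x^\beta$ near $0$, with $0<\beta<1$. The main theorem of that
work gives the limit of the rescaled mutual information, and it has since been
used to build constrained reference priors \cite{VB2}.

The proof in \cite{VB}, the only one we know for general $f$, works at a fixed
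value of the parameter. It bounds the ratio of the marginal density to the
likelihood by the exponential of the squared score, which must then be
integrated. We integrate over the parameter first, with the data held fixed.
Log-concavity then bounds every moment of order less than one of this ratio, and
the score does not appear. This bound, Lemma~\ref{lem:moment}, reduces the theorem
to a convergence in distribution, which Laplace's method supplies with no error
estimates.

The ingredients are classical. The dilation we use is a standard device for
comparing integrals of powers of a log-concave function; see \cite{Borell,FMW} for
finer inequalities of this kind. The convergence in distribution is a weak form of
an expansion found in \cite{CB90} and \cite[Proposition~1]{VB}, and distant
parameters are discarded by tests, as in Schwartz \cite{Schwartz}. We prove all of
these steps. Our contribution is the moment bound, the proof built on it, and the
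exact growth condition on $f$ that it yields.

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:motiv} explains why
the statement of \cite{VB} has to be amended. Section~\ref{sec:main} contains the
results, their discussion and their proofs, and Section~\ref{sec:concl} concludes.

\section{Bayesian framework}\label{sec:frame}

\subsection{Notations and definitions}

Let $\Theta\subset\RR^d$ be open. For $\theta\in\Theta$, one observation has law
$\PP_{Y|\theta}$, with density $\ell(\cdot|\theta)$ with respect to a
$\sigma$-finite measure $\mu$ on $\cY$. Under $\PP_\theta$, the observations
$y_1,y_2,\dots$ are independent with this law. We fix a compact set
$\tT\subset\Theta$. A prior on $\tT$ is a bounded probability density $\pi$ on
$\RR^d$ that vanishes outside $\tT$. (In the expression $2\pi$, the letter keeps
its usual meaning.) We write $\PP$ and $\EE$ for the joint law and expectation
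when $\theta$ is drawn from $\pi$ and the data from $\PP_\theta$.

Leaving the data implicit, we denote the likelihood, the marginal density and
their ratio by
\[
 L_k(\theta)=\prod_{i=1}^k\ell(y_i|\theta),\qquad
 p_k=\int L_k(u)\pi(u)\,du,\qquad
 R_k=\frac{p_k}{L_k(\theta)} .
\]
Our likelihoods will be positive, so that
\begin{equation}\label{eq:meanone}
 \EE R_k=\int p_k\,d\mu^{\otimes k}=1 .
\end{equation}

\subsection{Generalized mutual information}

For $f:(0,\infty)\to\RR$, the $f$-divergence mutual information of
\cite[Definition~2]{VB} is
\[
 I_{D_f}(\pi|k)=\EE f(R_k).
\]
Put $H(y,\theta)=-\nabla^2_\theta\log\ell(y|\theta)$. The Fisher information is
$\cI(\theta)=\EE_\theta H(y_1,\theta)$, and $|\cI(\theta)|$ is its determinant.
Given $\alpha\in\RR$ and $\beta\in(0,1)$, we set
\[
 l(\pi)=\alpha C_\beta\int_{\tT}\pi(\theta)^{1+\beta}|\cI(\theta)|^{-\beta/2}d\theta,
 \qquad C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}.
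\]

\section{Motivation for an amended statement}\label{sec:motiv}

\subsection{A review of the original theorem}

Theorem~1 of \cite{VB} asserts that
\begin{equation}\label{eq:printed}
 \lim_{k\to\infty}k^{d\beta/2}I_{D_f}(\pi|k)=l(\pi)
\end{equation}
when $\pi$ is continuous on $\tT$ and $f$ is locally bounded, with
$f(x)=\alpha x^\beta+o(x^\beta)$ at $0$ and $f(x)=O(x)$ at infinity. The model is
required to satisfy Assumptions~\ref{as:concave} and~\ref{as:dom} below and two
more conditions. For some $m>0$ and $\xi>\beta/2$,
\begin{equation}\label{eq:extra}
 \inf_{\theta\in\tT}\lambda_{\min}\bigl(H(y,\theta)\bigr)>m\ \text{ for a.e.\ }y,
 \qquad
 \sup_{k\ge1,\ \theta\in\tT}\EE_\theta\, e^{\xi\|S_k\|^2/m}<\infty ,
\end{equation}
where $S_k=k^{-1/2}\nabla\log L_k(\theta)$ is the normalized score. The model
$\cN(\theta,1)$ meets all these requirements, with any $\beta<2\xi<m<1$.

\subsection{Two necessary amendments}\label{sec:counter}

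The first concerns the growth of $f$. The convex functions $-x^\beta$ and
$x-x^\beta$ are both admissible, with $\alpha=-1$. By \eqref{eq:meanone}, their
mutual informations differ by exactly $1$. Hence \eqref{eq:printed} cannot hold
for both, whatever the model. The faulty step is \cite[Lemma~2]{VB}, which would
give $\EE[R_k\ind_{R_k>1}]\to0$. This expectation is at least $1-\EE R_k^{1/2}$,
so it tends to $1$ by Lemma~\ref{lem:moment} below.

The second makes a tacit hypothesis explicit. The proof in \cite{VB} applies
Taylor's formula on segments joining points of $\tT$, and so supposes that these
segments lie in $\Theta$. Some such condition is needed. Take
$\Theta=(-1,2)\cup(3,6)$, with law $\cN(\theta,1)$ on the first interval and
$\cN(\theta-4,1)$ on the second, and let $\pi$ be uniform on $[0,1]\cup[4,5]$.
Then $R_k$ has the same law as for the uniform prior on $[0,1]$. For
$f(x)=x^\beta$, Theorem~\ref{thm:limit} applied to the latter prior gives the
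limit $C_\beta$, whereas $l(\pi)=2^{-\beta}C_\beta$. We shall assume only
identifiability, which is weaker than the condition on segments.

\section{The limit theorem and its reference prior}\label{sec:main}

\subsection{Definitions and model assumptions}

We use the notion of \cite[Definition~3]{VB}. We take the compact sets to be
increasing, which matters only for uniqueness.

\begin{defi}
Let $\cP$ be a class of locally bounded, possibly improper, densities on $\Theta$.
An element $\pi^*$ is a $D_f$-reference prior over $\cP$ with rate $\varphi(k)$ if
$\Theta$ is an increasing union of compact sets $\Theta_i$ of positive
$\pi^*$-mass such that
\[
 \lim_{k\to\infty}\varphi(k)\bigl(I_{D_f}(\pi_i^*|k)-I_{D_f}(\pi_i|k)\bigr)\ge0
\]
for all $i$ and all $\pi\in\cP$ that charge $\Theta_i$. The subscript $i$ denotes
normalized restriction to $\Theta_i$.
\end{defi}

The first two assumptions are Assumptions~1 and~2 of \cite{VB}.

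\begin{assu}\label{as:concave}
For $\mu$-almost every $y$, the function $\log\ell(y|\cdot)$ is of class $C^2$ and
$H(y,\cdot)$ is positive definite on $\Theta$.
\end{assu}

We discard the exceptional null set. By Scheff\'e's lemma,
$\theta\mapsto\PP_{Y|\theta}$ is continuous in total variation.

\begin{assu}\label{as:dom}
Each point of $\Theta$ has a neighborhood on which, for some $\delta>0$, the
function
\[
 \theta\longmapsto\EE_\theta\sup_{\|u-\theta\|<\delta}
 \Bigl(\|H(y_1,u)\|+\|\nabla_u\log\ell(y_1|u)\|^2\Bigr)
\]
is bounded.
\end{assu}

Thus $\cI$ is positive definite and locally bounded. The usual identities for the
score also hold: for almost every $\theta$,
\begin{equation}\label{eq:score}
 \nabla_\theta\log\ell(y_1|\theta)\ \text{ has mean $0$ and covariance
 $\cI(\theta)$ under }\PP_\theta .
\end{equation}
Indeed, let $\partial$ be a derivative in $\theta$ of order one or two. By
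Assumption~\ref{as:dom}, $\int|\partial\ell|\,d\mu$ is locally bounded. For
$\chi\in C_c^\infty(\Theta)$, Fubini's theorem and integration by parts give
$\iint\chi\,\partial\ell\,d\mu\,d\theta=\pm\int\partial\chi\,d\theta=0$. So
$\int\partial\ell\,d\mu=0$ almost everywhere, which is \eqref{eq:score}.

\begin{assu}\label{as:ident}
The map $\theta\mapsto\PP_{Y|\theta}$ is injective on $\tT$.
\end{assu}

This follows from Assumption~\ref{as:concave} when the segments joining points of
$\tT$ lie in $\Theta$. If two parameters had the same density, strict concavity
would make the density at their midpoint larger almost everywhere, which is
impossible.

\subsection{Results}

We begin with the limit law of the ratio $R_k$.

\begin{prop}\label{prop:law}
Suppose Assumptions~\ref{as:concave}--\ref{as:ident}, and let $\pi$ be a prior on
$\tT$. For almost every $\theta\in\tT$, the variable $k^{d/2}R_k$ converges in
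distribution under $\PP_\theta$ to
\[
 (2\pi)^{d/2}\,\pi(\theta)\,|\cI(\theta)|^{-1/2}e^{\|X\|^2/2},
\]
where $X$ is a standard Gaussian vector in $\RR^d$.
\end{prop}

The next assumption describes the class of functions considered in \cite{VB}.

\begin{assu}\label{as:f}
The function $f$ is measurable and locally bounded on $(0,\infty)$. For some
$\alpha\in\RR$ and $\beta\in(0,1)$, $f(x)=\alpha x^\beta+o(x^\beta)$ as $x\to0$.
Moreover, $f(x)=O(x)$ as $x\to\infty$.
\end{assu}

\begin{thm}\label{thm:limit}
Suppose Assumptions~\ref{as:concave}--\ref{as:f}, and let $\pi$ be a prior on
$\tT$. Then $l(\pi)$ is finite, and the following statements hold.
\begin{itemize}
\item[(i)] If, for some $c\in\RR$,
\begin{equation}\label{eq:growth}
 f(x)=cx+o\bigl(x(\log x)^{-d\beta/2}\bigr)\qquad(x\to\infty),
\end{equation}
then
\[
 \lim_{k\to\infty}k^{d\beta/2}\bigl(I_{D_f}(\pi|k)-c\bigr)=l(\pi).
\]
\item[(ii)] Without \eqref{eq:growth}, the same limit holds with $c$ replaced by
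$r_k=\EE[f(R_k)\ind_{R_k>1}]$. Hence \eqref{eq:printed} is true if and only if
$r_k=o(k^{-d\beta/2})$.
\end{itemize}
\end{thm}

In particular, \eqref{eq:printed} holds as printed whenever $f(x)=O(x^s)$ at
infinity for some $s<1$. The growth condition in (i) is the exact one, in the
following sense.

\begin{prop}\label{prop:sharp}
In the setting of Theorem~\ref{thm:limit}, suppose that $f(x)/x$ is monotone for
large $x$, as it is when $f$ is convex. Then \eqref{eq:printed} holds if and only
if \eqref{eq:growth} holds with $c=0$.
\end{prop}

The constant $c$ does not depend on the prior, so it cancels when two priors are
compared. We recover in this way Proposition~3 and Theorem~2 of \cite{VB} under
\eqref{eq:growth}.

\begin{thm}\label{thm:jeffreys}
Suppose Assumptions~\ref{as:concave}--\ref{as:f} and \eqref{eq:growth}, with
$\alpha<0$, and let $\bar f=f+\gamma$ with $\gamma\in\RR$. Let $\pi$ be a prior on
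$\tT$, and $J$ the prior on $\tT$ proportional to $|\cI|^{1/2}$. Then
\[
 \lim_{k\to\infty}k^{d\beta/2}
 \bigl(I_{D_{\bar f}}(J|k)-I_{D_{\bar f}}(\pi|k)\bigr)\ge0,
\]
with equality if and only if $\pi=J$ almost everywhere. If the model is
identifiable on $\Theta$, the Jeffreys prior $|\cI|^{1/2}$ is a
$D_{\bar f}$-reference prior with rate $k^{d\beta/2}$ over any class $\cP$ that
contains it. Up to constant factors and null sets, it is the only one with this
rate.
\end{thm}

\subsection{Discussions}

\subsubsection{Discussion of the assumptions}

Neither condition in \eqref{eq:extra} is used. The results therefore apply to every
minimal exponential family on the interior of its natural parameter space,
including the Poisson family, whose score is not sub-Gaussian. They also apply to
the logistic location model, whose curvature is not bounded away from zero. The
prior may vanish or be discontinuous, and the boundary of $\tT$ may have positive
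measure.

\subsubsection{Discussion of the result}

The motivating example of \cite{VB} is the $\alpha$-divergence of order $\beta$,
given by
\[
 \bar f(x)=\frac1\beta+\frac{x}{1-\beta}-\frac{x^\beta}{\beta(1-\beta)} .
\]
Here $c=1/(1-\beta)$ is not zero. With $\alpha=-1/(\beta(1-\beta))$,
Theorem~\ref{thm:limit} gives
\[
 I_{D_{\bar f}}(\pi|k)=\frac1{\beta(1-\beta)}+k^{-d\beta/2}\bigl(l(\pi)+o(1)\bigr).
\]
Choosing a prior by maximizing $l$, with or without constraints, thus remains
justified for these divergences. For a general $f=O(x)$ it is not, as
Remark~\ref{rem:notJ} shows.

\subsection{Proofs}

Besides textbook probability, we use the uniform law of large numbers
\cite[Theorem~2]{Jennrich}. It states that if $g(y,u)$ is measurable in $y$ and
continuous in $u$ on a compact set $B\subset\RR^d$, and if
$\sup_{u\in B}|g(y_1,u)|$ is integrable, then almost surely
$k^{-1}\sum_{i\le k}g(y_i,\cdot)$ converges uniformly on $B$ to its expectation.

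\begin{proof}[Proof of Proposition~\ref{prop:law}]
Almost every $\theta\in\tT$ satisfies \eqref{eq:score} and is a Lebesgue point of
$\pi$. Fix such a $\theta$. By Assumption~\ref{as:dom}, there is a closed ball
$B\subset\Theta$ centered at $\theta$ on which
$\bar H_k=k^{-1}\sum_{i\le k}H(y_i,\cdot)$ converges uniformly,
$\PP_\theta$-almost surely. The limit is continuous and positive definite, and
equals $\cI(\theta)$ at $\theta$. Taylor's formula and the substitution
$u=\theta+h/\sqrt k$ give
\begin{equation}\label{eq:local}
 k^{d/2}\int_B\frac{L_k(u)}{L_k(\theta)}\pi(u)\,du=\int_{\RR^d}e^{h^TS_k}w_k(h)\,dh,
\end{equation}
where $w_k(h)=0$ if $\theta+h/\sqrt k\notin B$, and otherwise
\[
 w_k(h)=\pi\bigl(\theta+h/\sqrt k\bigr)
 \exp\Bigl(-\int_0^1(1-v)\,h^T\bar H_k\bigl(\theta+vh/\sqrt k\bigr)h\,dv\Bigr).
\]
Almost surely, $w_k$ converges in measure on bounded sets to
$w(h)=\pi(\theta)e^{-h^T\cI(\theta)h/2}$, and
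$w_k(h)\le\|\pi\|_\infty e^{-b\|h\|^2}$ for some $b>0$ and all large $k$. By
dominated convergence, $\int e^{M\|h\|}|w_k-w|\,dh\to0$ for every $M$. Now $S_k$
converges in distribution to $\cN(0,\cI(\theta))$, and is therefore tight. So
\eqref{eq:local} equals, up to a term that tends to $0$ in probability,
\[
 \int e^{h^TS_k}w(h)\,dh
 =(2\pi)^{d/2}\pi(\theta)|\cI(\theta)|^{-1/2}e^{S_k^T\cI(\theta)^{-1}S_k/2},
\]
which has the announced limit law.

It remains to discard $\tT\setminus B$. Let $u_0\in\tT$ differ from $\theta$. By
Assumption~\ref{as:ident} and continuity in total variation, there are a set
$F\subset\cY$, an $\varepsilon>0$ and a neighborhood $U$ of $u_0$ such that
$\PP_{Y|u}(F)\ge\PP_{Y|\theta}(F)+2\varepsilon$ for $u\in U$. Let $G_k$ be the
event that the frequency of $F$ in the sample is at most
$\PP_{Y|\theta}(F)+\varepsilon$. Then $\PP_\theta(G_k)\to1$, and Hoeffding's
inequality gives
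\[
 \EE_\theta\Bigl[\ind_{G_k}\int_U\frac{L_k(u)}{L_k(\theta)}\pi(u)\,du\Bigr]
 =\int_U\PP_u(G_k)\pi(u)\,du\le e^{-2k\varepsilon^2}.
\]
Hence the contribution of $U$ to $k^{d/2}R_k$ tends to $0$ in probability. By
compactness, finitely many such neighborhoods cover $\tT\setminus B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We need one lemma, which is proved next.

\begin{lem}\label{lem:moment}
Under Assumption~\ref{as:concave}, for each prior on $\tT$ there is a constant $C$
such that
\[
 \EE R_k^{1-t}\le C(1+tk)^{-d(1-t)/2}\qquad\text{for all }k\ge1,\ t\in(0,1).
\]
\end{lem}

Put $a=d\beta/2$ and fix $s\in(\beta,1)$. By the lemma, $\EE(k^{d/2}R_k)^s$ is
bounded, so the variables $(k^{d/2}R_k)^\beta$ are uniformly integrable under
$\PP$. Averaging Proposition~\ref{prop:law} over $\theta$ gives their limit in
distribution under $\PP$. Their means therefore converge to the mean of this
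limit, which is finite. Since $e^{\beta\|X\|^2/2}$ has mean $(1-\beta)^{-d/2}$,
\begin{equation}\label{eq:power}
 k^a\,\EE R_k^\beta\longrightarrow
 C_\beta\int_{\tT}\pi(\theta)^{1+\beta}|\cI(\theta)|^{-\beta/2}d\theta<\infty .
\end{equation}

By \eqref{eq:meanone} and \eqref{eq:power}, part (i) follows once we show that
$k^a\EE|g(R_k)|\to0$ for $g(x)=f(x)-\alpha x^\beta-cx$. Consider the mixture of
powers
\[
 \psi(x)=\int_0^{1-s}x^{1-t}t^{a-1}dt .
\]
The substitution $v=t\log x$ shows that $\psi(x)\sim\Gamma(a)\,x(\log x)^{-a}$ at
infinity. The lemma and the substitution $v=tk$ give
\begin{equation}\label{eq:psi}
 k^a\,\EE\psi(R_k)\le C\int_0^\infty(1+v)^{-ds/2}v^{a-1}dv<\infty,
\end{equation}
because $0<a<ds/2$. The function $g$ is locally bounded, is $o(x^\beta)$ at $0$,
and is $o(\psi)$ at infinity. So for each $\eta>0$ there is a $C_\eta$ such that
\[
 |g(x)|\le\eta\,x^\beta+\eta\,\psi(x)+C_\eta x^s\qquad(x>0).
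\]
As $k^a\EE R_k^s\to0$, it follows from \eqref{eq:power} and \eqref{eq:psi} that
$\limsup_k k^a\EE|g(R_k)|$ is at most a fixed multiple of $\eta$. This proves (i).
Part (ii) is (i) applied to $f\ind_{(0,1]}$, with $c=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Cover $\tT$ by $N$ closed balls of diameter at most $1$ contained in $\Theta$, and
call their union $K$. Set
\[
 m(y)=\min_{\theta\in K}\lambda_{\min}\bigl(H(y,\theta)\bigr)>0,\qquad
 W=\int_{\|u\|\le1}\exp\Bigl(-\frac t2\|u\|^2\sum_{i=1}^km(y_i)\Bigr)du .
\]

Fix the data and one of the balls, $B$. Let $L_k$ attain its maximum $\hat L$ over
$B$ at $\hat\theta$. We bound $V=\int_B(L_k/\hat L)^t$ in two ways. First, since
$B$ is convex, $(\theta-\hat\theta)^T\nabla\log L_k(\hat\theta)\le0$ for
$\theta\in B$, and Taylor's formula at $\hat\theta$ gives $V\le W$. Second,
concavity of $\log L_k$ on $B$ gives
\[
 \bigl(L_k(\theta)/\hat L\bigr)^t\le
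 L_k\bigl(\hat\theta+t(\theta-\hat\theta)\bigr)/\hat L .
\]
The dilation $\theta\mapsto\hat\theta+t(\theta-\hat\theta)$ maps $B$ into itself
and has Jacobian $t^d$, so $\hat LV\le t^{-d}\int_BL_k$. As $t^{-t}\le2$, the two
bounds yield
\[
 \int_BL_k^t=(\hat LV)^t\,V^{1-t}\le2^d\Bigl(\int_KL_k\Bigr)^tW^{1-t}.
\]
We sum over the balls, use $p_k\le\|\pi\|_\infty\int_KL_k$, and integrate over the
data:
\begin{equation}\label{eq:key}
 \EE R_k^{1-t}=\int p_k^{1-t}\Bigl(\int_K L_k^t\,\pi\Bigr)d\mu^{\otimes k}
 \le2^dN\|\pi\|_\infty^{2-t}\int_K\EE_\theta\bigl[W^{1-t}\bigr]\,d\theta .
\end{equation}

By continuity and compactness, $\rho=\max_{\theta\in K}\EE_\theta e^{-m(y_1)/2}$
lies in $(0,1)$. Independence and Jensen's inequality for the exponent
$t\|u\|^2\le1$ give, for $\theta\in K$,
\[
 \EE_\theta W\le\int_{\|u\|\le1}\rho^{\,tk\|u\|^2}du
 \le\frac1\rho\int_{\RR^d}\rho^{(1+tk)\|u\|^2}du=C'(1+tk)^{-d/2},
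\]
where $C'$ depends only on $\rho$ and $d$. Inserting
$\EE_\theta[W^{1-t}]\le(\EE_\theta W)^{1-t}$ in \eqref{eq:key} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jeffreys}]
The density $J$ is bounded, so by Theorem~\ref{thm:limit} the limit equals
$l(J)-l(\pi)$. H\"older's inequality gives
\[
 1=\Bigl(\int_{\tT}\pi\Bigr)^{1+\beta}\le
 \Bigl(\int_{\tT}\pi^{1+\beta}|\cI|^{-\beta/2}\Bigr)
 \Bigl(\int_{\tT}|\cI|^{1/2}\Bigr)^{\beta},
\]
with equality if and only if $\pi=J$ almost everywhere. Since $\alpha<0$, this is
the first claim. Applying it along any compact exhaustion of $\Theta$ shows that
$|\cI|^{1/2}$ is a reference prior. By the equality case, any reference prior with
the same rate is almost everywhere proportional to $|\cI|^{1/2}$ on each of its
sets $\Theta_i$. These sets increase, so the factor does not depend on $i$.
\end{proof}

Proposition~\ref{prop:sharp} is not used above. It is proved in
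Appendix~\ref{app:sharp}.

\section{Conclusion and prospects}\label{sec:concl}

The limit of the generalized mutual information follows from a convergence in
distribution and one moment bound. The bound uses only the log-concavity
assumption on the model. Because it is uniform in the exponent, it also locates
the growth of $f$ at which the formula stops being valid, namely
$x(\log x)^{-d\beta/2}$.

At this critical growth, pairs of distant parameters contribute to the leading
term, and the Jeffreys prior can cease to be optimal. It would be interesting to
describe the reference priors in that regime.

\appendix
\section{Additional elements on the growth condition}\label{app:sharp}

We keep $a=d\beta/2$. Let $\QQ$ be the law under which $\theta$ and $\theta'$ are
independent with density $\pi$, and the data are drawn from $\PP_{\theta'}$. The
vector $(\theta,y_1,\dots,y_k)$ then has density $\pi(\theta)p_k$. Hence, for
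$\phi$ bounded and measurable,
\begin{equation}\label{eq:Q}
 \EE[R_k\,\phi(R_k)]=\EE_\QQ\,\phi(R_k).
\end{equation}
Let $\kappa\in[0,\infty]$ be the Kullback--Leibler divergence
$K\!L(\PP_{Y|\theta'}\|\PP_{Y|\theta})$. We claim that for all $A,b>0$,
\begin{equation}\label{eq:window}
 \liminf_{k\to\infty}\QQ\bigl(A<R_k\le e^{bk}\bigr)\ge\QQ(\kappa<b).
\end{equation}
On the one hand, $\QQ(R_k\le A)\le A^{1/2}\,\EE R_k^{1/2}\to0$ by \eqref{eq:Q} and
Lemma~\ref{lem:moment}. On the other hand,
\[
 \frac1k\log R_k=\frac1k\log\frac{p_k}{L_k(\theta')}
 +\frac1k\log\frac{L_k(\theta')}{L_k(\theta)} .
\]
The ratio $p_k/L_k(\theta')$ has mean $1$ under $\QQ$, so the positive part of the
first term tends to $0$ in probability. The second term tends to $\kappa$ almost
surely by the law of large numbers. This proves \eqref{eq:window}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\phi(x)=f(x)/x$. If $f$ is convex, then $\phi$ is nondecreasing because
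$f(0^+)=0$. Sufficiency is Theorem~\ref{thm:limit}(i).

Conversely, assume \eqref{eq:printed}. There is nothing to prove if $\phi$ vanishes
for large $x$. Otherwise, choose $A$ such that $\phi$ is monotone, nonzero and of
constant sign on $[A,\infty)$. Theorem~\ref{thm:limit}(i) shows that
$f\ind_{(0,A]}$ also satisfies \eqref{eq:printed}. Subtracting and using
\eqref{eq:Q}, we get
\[
 \EE_\QQ\bigl[|\phi(R_k)|\ind_{R_k>A}\bigr]=o(k^{-a}).
\]
By Assumption~\ref{as:dom} and compactness, there is a $\delta>0$ such that
$\kappa$ is finite when $\|\theta-\theta'\|<\delta$. This event has positive
probability, so $\QQ(\kappa<b)>0$ for some $b$. Then \eqref{eq:window} gives
$\min\{|\phi(A)|,|\phi(e^{bk})|\}=o(k^{-a})$, that is, $\phi(e^{bk})=o(k^{-a})$. By
monotonicity, $\phi(x)=o((\log x)^{-a})$.
\end{proof}

\begin{rem}\label{rem:notJ}
Theorem~\ref{thm:jeffreys} also fails if \eqref{eq:growth} is dropped. Take the
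model $\cN(\theta,1)$ with $\tT=[0,1]$, and
\[
 f(x)=-x^\beta+\lambda\,x(\log x)^{-\beta/2}\ind_{x>e},\qquad \lambda>2^\beta C_\beta .
\]
By \eqref{eq:power} and \eqref{eq:psi}, $k^{\beta/2}I_{D_f}(J|k)$ is bounded. Let
$\pi$ be a continuous density supported in $[0,r]$ and bounded by $2/r$. Then
$\kappa\le r^2/2$, so \eqref{eq:power}, \eqref{eq:Q} and \eqref{eq:window} with
$b=r^2$ give
\[
 \liminf_{k\to\infty}k^{\beta/2}I_{D_f}(\pi|k)\ge(\lambda-2^\beta C_\beta)\,r^{-\beta}.
\]
For small $r$, this prior is strictly better than the Jeffreys prior.
\end{rem}

\end{document}
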